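# A three-halves law for row-wise standard error estimation in random effects arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap bootstrap splits a data array into $p$ dependent rows, processes each row separately, and assembles a standard error from the results. We determine how accurate this can be when the rows share $K$ bits in all, through a record that every row can read. The setting is the grand mean of a one-way random effects array with $m$ independent columns and bounded kurtosis. Suppose that the two variance components are of a known common order. If the rows report simultaneously, as in the gap bootstrap, then the minimax relative mean squared error for the variance of the grand mean is of order $m^{-1}+K^{-1}$. A second round of reports lowers it to order $m^{-1}+K^{-1}\min(p,K)^{-1/2}$, and further rounds change only the constant. With enough rows and columns, the optimal rate is therefore $K^{-3/2}$. We also give the exact orders when the dependence between rows is weak. The main lower bound rests on a new inequality for Gaussian arrays: with comparable variance components, the record carries at most a constant times $\sqrt p$ units of Fisher information per bit about the intraclass correlation.

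## 1. Introduction

A data set that is too large to resample can often be cut into homogeneous pieces that are easy to handle one at a time. The difficulty comes when the pieces are put back together. If they are dependent, the variance of the combined estimator involves covariances about which no single piece says anything.

Lahiri, Spiegelman, Appiah and Rilett (2012) proposed two *gap bootstrap* methods for this problem. Their data form an array whose columns are days and whose rows are time slots. Each row is processed separately, and the row-wise summaries are combined by a formula. Method I is designed for exchangeable rows, while Method II allows general dependence within a column. Their theory concerns consistency. It leaves open how accurate a method of this type can be, and whether anything is lost by having all rows report at once.

We answer both questions for the basic example of exchangeable rows, the one-way random effects array with bounded kurtosis. Computation within a row is unrestricted. We count only the number $K$ of bits that the rows write on a common record. Suppose for now that the variance components are of a known common order and that the number of columns is unlimited. The minimax relative mean squared errors for the variance of the grand mean then have the following orders.

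| Rounds of reports | $K\le p$ | $K\ge p$ |
|---|---|---|
| One | $K^{-1}$ | $K^{-1}$ |
| Two | $K^{-3/2}$ | $K^{-1}p^{-1/2}$ |
| Any number | $K^{-3/2}$ | $K^{-1}p^{-1/2}$ |

Thus, with at least one bit per row, *the best one-round method can be improved by a factor of order $\sqrt p$, and by no more*. The improvement comes from a simple modification of Method I. Most of our work goes into the lower bound in the last line.

Estimation from separately compressed samples goes back to Zhang and Berger (1988). The closest earlier result is due to Hadar, Liu, Polyanskiy and Shayevitz (2019). For two parties with unlimited Gaussian samples, they show that the minimax squared error for a correlation is $(1+o(1))/(2K\log 2)$, and that interaction does not help. Rahmani, Yassaee and Aref (2025) treat covariance matrices, with many parties in one round or with two interacting parties. There, interaction improves the dependence on dimension, but the cost of accuracy $\varepsilon$ remains of order $\varepsilon^{-2}$, up to logarithms. Liu (2023) finds a logarithmic gain from interaction in pointwise density estimation. For parties with independent samples and sub-Gaussian scores, Barnes, Han and Özgür (2020) bound Fisher information linearly in the number of bits.

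In our problem interaction changes the exponent. With enough rows and columns, the cost of relative accuracy $\varepsilon$ drops from $\varepsilon^{-2}$ to $\varepsilon^{-4/3}$. We know of no earlier result that gives either this rate or the matching lower bound.

Section 2 describes the model and its relation to the gap bootstrap. Section 3 defines row-wise procedures and constructs two of them. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. The random effects array and the estimation problem

### 2.1. Background

Let $X_{ji}$ be the observation in row $j\le p$ and column $i\le m$. Write $\bar X_j$ for the row means and $\bar X$ for the grand mean. The target is
$$v=m\operatorname{Var}(\bar X).$$

In Method I, each row supplies its mean and a bootstrap variance for that mean. When the bootstrap variances are computed exactly, formula (3.3) of Lahiri et al. (2012) gives
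$$\hat v_{\rm I}=\frac1{pm}\sum_{j,i}(X_{ji}-\bar X_j)^2-\frac mp\sum_j(\bar X_j-\bar X)^2. \tag{2.1}$$
This is the marginal variance minus a measure of disagreement between rows. In Method II, each row also supplies its means over a family of windows of columns. In both methods, what a row reports does not depend on what the other rows report.

### 2.2. Data structure

Let $m,p\ge2$, and suppose that
$$X_{ji}=\mu_j+W_i+e_{ji}, \tag{2.2}$$
where the $\mu_j$ are arbitrary unknown constants. For traffic counts, $\mu_j$ is a time-of-day effect and $W_i$ is a day effect. Fix $\kappa\ge3$ and a known number $a\in[1/p,1]$. We impose two conditions.

**(C.1)** The $W_i$ are i.i.d., the $e_{ji}$ are i.i.d., and the two families are independent. They have mean zero and variances $\alpha$ and $\beta$, respectively. Also, $EW_1^4\le\kappa\alpha^2$ and $Ee_{11}^4\le\kappa\beta^2$.

**(C.2)** $a\le\alpha\le2a$ and $1\le\beta\le2$.

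Let $\mathcal P(a)$ be the resulting class of distributions. On this class,
$$v=\alpha+\beta/p\in[a,4a].$$
The value $a=1$ corresponds to comparable variance components. At $a=1/p$, the dependence is just strong enough to change $v$ by a constant factor.

Consider the Gaussian case with equal $\mu_j$. The two terms of (2.1) are then independent, and the second is distributed as $(\beta/p)\chi^2_{p-1}$. For $a=1$, the mean squared error of Method I is consequently of order $m^{-1}+p^{-1}$. (The same calculation with $\alpha=0$ shows that the factor $n=mp$ in Theorem 4.1 of Lahiri et al. should be read as $m$, which is the factor used in their proof.)

## 3. Row-wise methodology

### 3.1. Basic framework

A *row-wise procedure* writes a string of bits $\Pi$, which we call the record. It may use a random seed that is independent of the data and known to all rows. The seed and the bits written so far determine whether to stop and, if not, which row writes next. That row's bit is a measurable function of its own $m$ observations, the seed and the preceding bits. The estimator $\hat v$ is a function of the seed and the final record. This is the blackboard model of communication complexity. In particular, reading the record is free.

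The *cost* of a procedure is the supremum over $\mathcal P(a)$ of the expected length of $\Pi$. In a *round*, each row writes one word from a prefix-free code, or is silent by prior arrangement. The codes and the encoding rules may depend only on the seed and on earlier rounds. Both gap bootstraps are one-round procedures once their reports are given finite precision.

Define
$$\mathcal R_\infty(K)=\inf\ \sup_{\mathcal P(a)}E(\hat v/v-1)^2,$$
where the infimum is over all procedures of cost at most $K$. Define $\mathcal R_1(K)$ and $\mathcal R_2(K)$ in the same way, allowing at most one and at most two rounds, respectively.

Our two methods share some preliminary steps. Put $m_0=\lfloor m/2\rfloor$. Each row removes its mean by forming
$$Y_{ji}=(X_{j,2i}-X_{j,2i-1})/\sqrt2,\qquad i\le m_0,$$
and computes $s_j^2=m_0^{-1}\sum_iY_{ji}^2$.

For real $y$, let $\langle y\rangle$ be the result of rounding $y$ at random to an adjacent integer, so that $E\langle y\rangle=y$. Each use of $\langle\cdot\rangle$ has its own independent randomization. The rounding variance is at most $1/4$, and a signed unary code writes $\langle y\rangle$ in at most $|y|+3$ bits.

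### 3.2. A one-round method

Choose positive integers $q\le p/2$ and $d\le m_0$.

*Steps:*

(I) Each row $j\le2q$ writes $\langle Y_{ji}\rangle$ for $i\le d$. Row 1 also writes $\langle qd\,s_1^2\rangle$.

(II) From the record, compute two pilot estimates of each column effect,
$$U_i=\frac1q\sum_{j=1}^q\langle Y_{ji}\rangle,\qquad V_i=\frac1q\sum_{j=q+1}^{2q}\langle Y_{ji}\rangle .$$
Put $\hat\alpha_1=d^{-1}\sum_{i\le d}U_iV_i$ and $\hat\sigma^2=\langle qd\,s_1^2\rangle/(qd)$. The estimator is
$$\hat v_1=(1-p^{-1})\hat\alpha_1+p^{-1}\hat\sigma^2 .$$

### 3.3. A two-round method

Carry out Steps (I) and (II). Then choose $k\ge1$ further rows, where $2q+k\le p$.

(III) Each of these rows reads the pilot estimates and computes
$$\Delta_j=\frac1d\sum_{i\le d}(Y_{ji}-U_i)(Y_{ji}-V_i).$$
It writes the single integer $F_j=\langle\sqrt d\,(s_j^2-\Delta_j-\hat\alpha_1)\rangle$.

(IV) Put $\hat\alpha_2=\hat\alpha_1+(k\sqrt d)^{-1}\sum_jF_j$. The estimator is
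$$\hat v_2=(1-p^{-1})\hat\alpha_2+p^{-1}\hat\sigma^2 .$$

#### 3.3.1. Some comments on the two-round method

**Remark 3.1.** Like (2.1), the statistic $s_j^2-\Delta_j$ subtracts disagreement from marginal variance. In Method I a row contributes one squared deviation. Here it contributes an average over $d$ columns, and still writes only $O(1)$ bits on average. The use of two conditionally independent pilots removes the bias. This device is borrowed from double cross-fitting [cf. Newey and Robins (2018)].

**Remark 3.2.** The cost is of order $qd+k$. Apart from a term of order $1/m$, the squared error is at most of order $(k^{-1}+q^{-2})/d$. The choices $k\asymp K$ and $q\asymp d\asymp\sqrt K$ give the rate $K^{-3/2}$.

## 4. Theoretical results

We write $x\asymp y$ if $x/y$ lies between two positive constants that depend only on $\kappa$. Also, $p\wedge K=\min(p,K)$.

### 4.1. Accuracy of one-round procedures

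**Theorem 4.1.** *Assume model (2.2) with (C.1) and (C.2). For all $m,p\ge2$, $K\ge1$ and $a\in[1/p,1]$,*
$$\mathcal R_1(K)\asymp\min\Bigl\{1,\ \frac1m+\frac1{Ka}\Bigr\}.$$

For $a=1$, no one-round procedure with a bounded number of bits per row improves on the order $m^{-1}+p^{-1}$. This is the order that Method I attains with two real numbers per row. At a given cost, no choice of resampling scheme, windows or combination formula can overcome the bound.

### 4.2. Accuracy with any number of rounds

**Theorem 4.2.** *Under the assumptions of Theorem 4.1,*
$$\mathcal R_2(K)\asymp\mathcal R_\infty(K)\asymp\min\Bigl\{1,\ \frac1m+\frac1{Ka\,\bigl(1+a\sqrt{p\wedge K}\bigr)}\Bigr\}.$$
*The lower bounds here and in Theorem 4.1 hold already for Gaussian arrays with all $\mu_j=0$.*

Interaction can therefore improve the order only when $a$ is much larger than $(p\wedge K)^{-1/2}$. For $a=1$, the full-data order $1/m$ is reached at a cost of order $m$ in one round. In two rounds it is reached at a cost of order
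$$\max\{m^{2/3},\,m/\sqrt p\},$$
which is optimal. When $p$ is large, this is far less than one bit per column.

The lower bound in Theorem 4.2 follows from an information inequality. The relevant direction in the parameter space leaves the distribution of every single row unchanged.

**Theorem 4.3.** *Let the array (2.2) be Gaussian, with independent components as in (C.1), all $\mu_j=0$, $p\ge4$, $\alpha>0$ and $\beta\in[1,2]$. Let $\Pi$ be the record of a nonrandomized procedure that writes exactly $N$ bits. Let $J$ be the Fisher information in $\Pi$ at $t=0$ along the path $(\alpha+t,\beta-t)$. Then, for every $m$,*
$$J\le CN\bigl(\sqrt p+1/\alpha\bigr),$$
*where $C$ is an absolute constant.*

The proof has three parts.

1. The summed Hessians of the row-wise log-likelihoods of the record form a matrix that is close to one of low rank.
2. The low-rank part can be located by examining about $\sqrt p$ randomly chosen rows.
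3. On that part we concede all the information in the data. On its complement we integrate by parts, using the fact that the perturbation has zero diagonal.

**Remark 4.4.** The gain does not extend to the general dependence allowed by Method II. Let $p$ be even, take a two-row Gaussian array from $\mathcal P(1)$, and repeat each row $p/2$ times. The grand mean is unchanged, and the two original rows can simulate any procedure on the enlarged array. Theorem 4.2 with $p=2$ then gives a lower bound of order $1/K$ for any number of rounds. This is essentially the bound of Hadar et al. (2019).

## 5. Concluding remarks

For random effects arrays, Theorems 4.1 and 4.2 determine the accuracy of row-wise variance estimation up to constants. They do so jointly in the shape of the array, the strength of dependence and the cost. Simultaneous reporting can lose a factor of order $\sqrt p$ in mean squared error. Letting the rows see pilot estimates once recovers that factor, and further exchanges do not improve the order.

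The lower bounds apply to any model that contains the Gaussian arrays used here. The upper bounds are proved only for the grand mean under (2.2), with independent columns. They also rely on the pilot estimates being written once and read at no charge. We have not determined the leading constants or studied finite-sample performance numerically. The optimal rate for exchangeable rows without additive structure is not settled here.

## Appendix: Proofs

We prove Theorem 4.3 first and then derive the minimax bounds. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_1$ is the trace norm. Inequalities between symmetric matrices refer to the positive semidefinite order. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute, except in Section A.3, where they may depend on $\kappa$.

We use one elementary fact twice. Let $\xi$ be a standard normal vector and $\mathcal E$ an event, and put $u=E(\xi\mid\mathcal E)$. Jensen's inequality gives
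$$e^{|u|^2}\le E(e^{u'\xi}\mid\mathcal E)\le e^{|u|^2/2}/P(\mathcal E).$$
Hence any discrete variable $\Pi$, with entropy $\operatorname{Ent}(\Pi)$ in nats, satisfies
$$E|E(\xi\mid\Pi)|^2\le2\operatorname{Ent}(\Pi). \tag{A.1}$$

### A.1. Proof of the information inequality

#### A.1.1. Notation

Regard the rows $X_j=W+e_j$ as vectors in $\mathbb R^m$. For each value $\pi$ of the record, the event $\{\Pi=\pi\}$ has the product form $\bigcap_j\{X_j\in\mathcal C_j(\pi)\}$. The same holds for every initial segment of the record, and each bit changes only the factor belonging to its writer. We ignore records of probability zero.

For $\tau\in[1/4,1/2]$, put $b=\beta-\tau\ge1/2$. Split the errors into independent parts,
$$e_j=\zeta_j+\eta_j,\qquad \zeta_j\sim N(0,\tau I),\qquad\eta_j\sim N(0,bI).$$
Put $z_j=W+\zeta_j$ and $z=(z_1,\dots,z_p)$. For a given $\pi$, let
$$g_j(y)=P\bigl(y+\eta_j\in\mathcal C_j(\pi)\bigr),\qquad\phi_j=\log g_j .$$
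Then $P(\Pi=\pi\mid z)=\prod_jg_j(z_j)$. Evaluating at $\pi=\Pi$, define
$$M_j=\nabla\phi_j(z_j),\qquad H_j=\nabla^2\phi_j(z_j),\qquad H=\sum_jH_j .$$
Given $z$ and any initial segment of the record, the $\eta_j$ are independent. Differentiating the Gaussian kernel gives
$$M_j=b^{-1}E(\eta_j\mid z,\Pi),\qquad H_j+M_jM_j'=b^{-2}E(\eta_j\eta_j'-bI\mid z,\Pi). \tag{A.2}$$
In particular, $E\operatorname{tr}H_j=-E|M_j|^2$.

All derivatives of $\phi_j$ grow at most polynomially, uniformly in $\tau$. Indeed, they are polynomials in the moments of $\eta_j$ given $y+\eta_j\in\mathcal C_j(\pi)$. These moments are bounded by multiples of powers of $1+\log(1/g_j(y))$, which is $O(1+|y|^2)$. Since $g_j\le1$ and there are finitely many records, this justifies the differentiations under the integral and the integrations by parts below.

Finally, put $\Lambda=\sqrt p+1/\alpha\ge2$. For a symmetric matrix $Y$ with eigenvalues $\lambda_i$, define
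$$\Psi(Y)=\sum_i\min(\lambda_i^2,\Lambda^2)=\min_L\bigl\{\Lambda^2\operatorname{rank}L+\|Y-L\|^2\bigr\}.$$
The second expression follows from the Eckart–Young theorem. The two expressions show that
$$\Psi(Y)\le\min\bigl\{\|Y\|^2,\ \Lambda\|Y\|_1,\ \Lambda^2\operatorname{rank}Y\bigr\},\qquad\Psi\Bigl(\sum_{i=1}^kY_i\Bigr)\le k\sum_{i=1}^k\Psi(Y_i). \tag{A.3}$$

#### A.1.2. Proofs

**Lemma A.1.** *For every $\tau\in[1/4,1/2]$, we have $\sum_jE|M_j|^2\le3N$. For some such $\tau$, we also have $\sum_jE\|H_j\|^2\le12N$.*

*Proof.* Apply (A.1) to $b^{-1/2}(\eta_1,\dots,\eta_p)$, conditionally on $z$. By (A.2),
$$\sum_jE|M_j|^2\le2b^{-1}N\log2\le3N.$$

For the second claim, let $\gamma$ be the density of $z$, and put $g=\prod_jg_j(z_j)$ and $\phi=\log g$. With $\Delta$ denoting the Laplacian on $\mathbb R^{pm}$, we have $\partial_\tau\gamma=\frac12\Delta\gamma$ and $\partial_\tau g=-\frac12\Delta g$. Integration by parts therefore gives
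$$\frac d{d\tau}\int\gamma g\,u=\int\gamma g\,\mathcal Du,\qquad\mathcal D=\partial_\tau+\tfrac12\Delta+\nabla\phi\cdot\nabla .$$
Differentiating $\partial_\tau\phi=-\frac12(\Delta\phi+|\nabla\phi|^2)$ shows that $\mathcal D\nabla\phi=0$. Hence $\mathcal D|\nabla\phi|^2=\|\nabla^2\phi\|^2$. Summing over records, we obtain
$$\frac d{d\tau}\sum_jE|M_j|^2=\sum_jE\|H_j\|^2 .$$
This is a form of the known derivative formula for the minimum mean squared error in Gaussian noise [cf. Payaró and Palomar (2009)]. The integral of the right side over $[1/4,1/2]$ is at most $3N$, and the claim follows. ∎

Fix such a $\tau$ from now on. The next lemma is a version of the noncommutative Gundy decomposition of Parcet and Randrianantoanina (2006), based on the projections of Cuculescu (1971). We prove the form that we need.

**Lemma A.2.** *Let $\mathcal F_0\subset\dots\subset\mathcal F_N$ be a filtration on a finite probability space, with conditional expectations $E_s$. Let $\chi_s\in\{0,1\}$ be $\mathcal F_{s-1}$-measurable, and put*
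$$\mathcal TY=\sum_{s=1}^N\chi_s(E_sY-E_{s-1}Y).$$
*Suppose that $Y$ is a positive semidefinite random matrix with $E\operatorname{tr}Y=y$. Then $\mathcal TY=Y^{(1)}+Y^{(2)}+Y^{(3)}$, where the summands are symmetric, $Y^{(1)}=\sum_s\chi_sd_s$ for martingale differences $d_s$, and*
$$E\|Y^{(1)}\|^2\le2\Lambda y,\qquad E\|Y^{(2)}\|_1\le2y,\qquad E\operatorname{rank}Y^{(3)}\le2y/\Lambda .$$

*Proof.* Put $Y_s=E_sY$ and $Q_{-1}=I$. For $s\ge0$, regard $Q_{s-1}Y_sQ_{s-1}$ as an operator on the range of $Q_{s-1}$. Let $Q_s\le Q_{s-1}$ be its spectral projection for $[0,\Lambda]$. Then $Q_{s-1}Y_sQ_{s-1}=\underline Y_s+\overline Y_s$, where
$$\underline Y_s=Q_sY_sQ_s,\qquad\overline Y_s=(Q_{s-1}-Q_s)Y_s(Q_{s-1}-Q_s).$$
By construction, $0\le\underline Y_s\le\Lambda I$ and $\overline Y_s\ge\Lambda(Q_{s-1}-Q_s)$. Since the projections are adapted,
$$E\operatorname{tr}\underline Y_N+\sum_{s=0}^NE\operatorname{tr}\overline Y_s=E\operatorname{tr}\Bigl[\Bigl(Q_N+\sum_{s=0}^N(Q_{s-1}-Q_s)\Bigr)Y\Bigr]=y. \tag{A.4}$$
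In particular, $E\operatorname{rank}(I-Q_N)\le y/\Lambda$.

For $s\ge1$, we have $E_{s-1}(\underline Y_s+\overline Y_s)=\underline Y_{s-1}$. With $d_s=\underline Y_s-E_{s-1}\underline Y_s$, it follows that
$$Q_{s-1}(Y_s-Y_{s-1})Q_{s-1}=d_s+(\overline Y_s-E_{s-1}\overline Y_s).$$
Multiply by $\chi_s$ and sum over $s$. Let $Y^{(1)}$ and $Y^{(2)}$ be the two resulting sums on the right, and put $Y^{(3)}=\mathcal TY-Y^{(1)}-Y^{(2)}$.

We have $Q_NY^{(3)}Q_N=0$, so $\operatorname{rank}Y^{(3)}\le2\operatorname{rank}(I-Q_N)$. The bound on $Y^{(2)}$ follows from (A.4). Finally,
$$E\|d_s\|^2=E\|\underline Y_s\|^2-E\|\underline Y_{s-1}-E_{s-1}\overline Y_s\|^2\le E\|\underline Y_s\|^2-E\|\underline Y_{s-1}\|^2+2\Lambda E\operatorname{tr}\overline Y_s .$$
Sum over $s$, and use $\|\underline Y_N\|^2\le\Lambda\operatorname{tr}\underline Y_N$ and (A.4). ∎

**Lemma A.3.** $E\Psi(H)\le C\Lambda N$.

*Proof.* Condition on $z$, and let $\mathcal F_s$ be generated by the first $s$ bits. Let $\mathcal T_j$ be the transform of Lemma A.2 in which $\chi_s$ indicates that row $j$ writes bit $s$.

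By (A.2), the martingale $E_s(H_j+M_jM_j')$ equals $b^{-2}E_s(\eta_j\eta_j'-bI)$. It starts at zero. By the product structure, it moves only when row $j$ writes. Hence
$$H_j+M_jM_j'=\mathcal T_jH_j+\mathcal T_j(M_jM_j').$$
Apply Lemma A.2 to $Y_j=M_jM_j'$, and sum over $j$. This gives
$$H=\sum_j\bigl(\mathcal T_jH_j+Y_j^{(1)}\bigr)+\sum_j\bigl(Y_j^{(2)}-M_jM_j'\bigr)+\sum_jY_j^{(3)} .$$

The terms of the first sum are orthogonal in $L^2$, because they are sums of martingale differences and only one row writes at each step. Now average over $z$ and use Lemma A.1. The first sum has expected squared Frobenius norm at most
$$2\sum_j\bigl(E\|H_j\|^2+2\Lambda E|M_j|^2\bigr)\le24N+12\Lambda N .$$
The second sum has expected trace norm at most $9N$. The third has expected rank at most $6N/\Lambda$. The result follows from (A.3). ∎

Let $r=\lfloor\sqrt p\rfloor$ and $\ell=p-r$, so that $\ell\ge p/2\ge2$. For a set $S$ of $r$ rows, let $B_S$ be the $p\times p$ matrix whose $(j,k)$ entry is one if $j\ne k$ and $j,k\notin S$, and zero otherwise. Let $L_S(\Pi)$ be the score of the record at $t=0$ when $tB_S$ is added to the covariance matrix of each column. Write $z_S=(z_j)_{j\in S}$, $H_S=\sum_{j\in S}H_j$ and $H_{S^c}=H-H_S$.

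**Lemma A.4.** *Let $Q$ be an orthogonal projection of $\mathbb R^m$ that is a measurable function of $(z_S,\Pi)$. Then*
$$EL_S^2\le C\bigl\{\Lambda N+\Lambda^2E\operatorname{rank}(I-Q)+E\|QH_{S^c}Q\|^2\bigr\}.$$

*Proof. Step 1: the score.* Realize the perturbation by changing the covariance of $z$ and leaving the $\eta_j$ alone. This affects neither the law of $z_S$ nor the conditional mean of $z_{S^c}$ given $z_S$. The conditional covariance becomes $(\Sigma+tB)\otimes I_m$, where
$$\Sigma=\tau I_\ell+\rho\mathbf{11}',\qquad B=\mathbf{11}'-I_\ell,\qquad\frac1\rho=\frac1\alpha+\frac r\tau\le4\Lambda .$$
Put
$$D=\Sigma^{-1/2}B\Sigma^{-1/2},\qquad A=D\otimes I_m,\qquad x=(\Sigma^{-1/2}\otimes I_m)\{z_{S^c}-E(z_{S^c}\mid z_S)\}.$$
At $t=0$ the vector $x$ is standard normal. With $T=x'Ax-\operatorname{tr}A$, we therefore have
$$2L_S=E(T\mid\Pi),\qquad ET^2=2\operatorname{tr}A^2 .$$

The matrices $B$ and $\Sigma$ have the same eigenspaces. The diagonal entries of $B\Sigma^{-1}B$ share a common value $\omega$, and
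$$\operatorname{tr}D^2=\frac{(\ell-1)^2}{(\tau+\ell\rho)^2}+\frac{\ell-1}{\tau^2}\le32\Lambda^2,\qquad\omega=\frac1\ell\Bigl\{\frac{(\ell-1)^2}{\tau+\ell\rho}+\frac{\ell-1}\tau\Bigr\}\le6\Lambda . \tag{A.5}$$

*Step 2: integration by parts.* Given $(z_S,\Pi)$, the vector $x$ has density $\nu=e^\psi$, where
$$\psi(x)=\sum_{j\notin S}\phi_j(z_j)-|x|^2/2+\text{const}.$$
Thus $\nabla^2\psi=\mathbf H-I$, where
$$\mathbf H=(\Sigma^{1/2}\otimes I_m)\operatorname{diag}(H_j:j\notin S)\,(\Sigma^{1/2}\otimes I_m).$$

Put $A_1=D\otimes Q$ and $A_0=D\otimes(I-Q)$. These matrices are constant under $\nu$, and $A_0A_1=0$. Let $\mathcal Lu=\operatorname{tr}(A_1\nabla^2u)$. Because $B$ has zero diagonal,
$$\operatorname{tr}(A_1\mathbf H)=\sum_{j\notin S}B_{jj}\operatorname{tr}(QH_j)=0 .$$
So $\mathcal L\psi=-\operatorname{tr}A_1$ does not depend on $x$. Define
$$G=\mathcal L\nu/\nu=\nabla\psi'A_1\nabla\psi-\operatorname{tr}A_1 .$$
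Two integrations by parts give $E_\nu(uG)=E_\nu\mathcal Lu$ for $u=1$, $u=T$ and $u=G$. Here $\mathcal L1=0$ and $\mathcal LT=2\operatorname{tr}A_1^2$, while
$$\mathcal LG=2\operatorname{tr}\{(A_1\nabla^2\psi)^2\}+2\nabla\psi'A_1\nabla(\mathcal L\psi)=2\operatorname{tr}\{(A_1\mathbf H-A_1)^2\}.$$
In particular $E(G\mid\Pi)=0$. By Jensen's inequality,
$$\begin{aligned}4EL_S^2\le E(T-G)^2&=2\operatorname{tr}A^2-4E\operatorname{tr}A_1^2+2E\operatorname{tr}\{(A_1\mathbf H-A_1)^2\}\\&=2E\operatorname{tr}A_0^2-4E\operatorname{tr}(A_1^2\mathbf H)+2E\operatorname{tr}\{(A_1\mathbf H)^2\}.\end{aligned} \tag{A.6}$$

*Step 3: the three terms of (A.6).* For the first term, (A.5) gives $\operatorname{tr}A_0^2\le32\Lambda^2\operatorname{rank}(I-Q)$.

For the second, note that $E_\nu\nabla^2\psi=-E_\nu(\nabla\psi\nabla\psi')\le0$, so $E_\nu\mathbf H\le I$. Since $A_1^2=A^2-A_0^2$,
$$\begin{aligned}-E\operatorname{tr}(A_1^2\mathbf H)&\le-E\operatorname{tr}(A^2\mathbf H)+E\operatorname{tr}A_0^2\\&=-\omega\sum_{j\notin S}E\operatorname{tr}H_j+E\operatorname{tr}A_0^2\ \le\ 18\Lambda N+E\operatorname{tr}A_0^2 .\end{aligned}$$
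The last step uses (A.2), (A.5) and Lemma A.1.

For the third,
$$\operatorname{tr}\{(A_1\mathbf H)^2\}=\sum_{j,k\notin S,\ j\ne k}\operatorname{tr}(QH_jQH_k)=\|QH_{S^c}Q\|^2-\sum_{j\notin S}\|QH_jQ\|^2\le\|QH_{S^c}Q\|^2 .$$
Substituting these bounds in (A.6) proves the lemma. ∎

**Proof of Theorem 4.3.** Choose $S$ uniformly among the sets of $r$ rows, independently of everything else. Its average effect is
$$E_SB_S=\theta(\mathbf{11}'-I_p),\qquad\theta=\frac{\ell(\ell-1)}{p(p-1)}\ge\frac16 .$$
The path in the theorem adds $t(\mathbf{11}'-I_p)$ to the column covariance. Scores are linear in the perturbation, so the score along this path is $\theta^{-1}E_SL_S$. Hence $J\le36\,EL_S^2$, where the expectation now includes $S$.

Put $\hat H=(p/r)H_S$. For each $S$, this is a function of $(z_S,\Pi)$. The variance bound for sampling without replacement, together with Lemma A.1, gives
$$E\|\hat H-H\|^2\le\frac pr\sum_jE\|H_j\|^2\le24\sqrt p\,N .$$
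By (A.3) and Lemma A.3,
$$E\Psi(\hat H)\le2E\Psi(H)+2E\|\hat H-H\|^2\le C\Lambda N .$$

Let $Q$ be the spectral projection of $\hat H$ for $[-\Lambda,\Lambda]$. Then
$$\Lambda^2\operatorname{rank}(I-Q)+\|Q\hat HQ\|^2=\Psi(\hat H).$$
Since $H_{S^c}=(H-\hat H)+(1-r/p)\hat H$, we also have
$$\|QH_{S^c}Q\|^2\le2\|H-\hat H\|^2+2\|Q\hat HQ\|^2 .$$
Apply Lemma A.4 for each $S$ and average. This gives $EL_S^2\le C\Lambda N$, as required. ∎

### A.2. Proofs of the lower bounds in Theorems 4.1 and 4.2

We use Le Cam's two-point method, with centered Gaussian arrays. Suppose that two members of $\mathcal P(a)$ have targets $v_0$ and $v_1$, and that the joint laws of the seed and the record are within $1/2$ in total variation. Then any estimator has mean squared error at least $(v_1-v_0)^2/8$ under one of them. Since $v\le4a$, the minimax relative risk is at least
$$(v_1-v_0)^2/(128a^2). \tag{A.7}$$

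#### A.2.1. The term $1/m$

Take $\beta=1$, and compare $\alpha=a$ with $\alpha=a(1+m^{-1/2})$. The laws of the full array differ only in the variance of the $m$ column averages. The ratio of these variances is at most $1+m^{-1/2}$, so the Kullback–Leibler divergence of the second law from the first is at most $1/4$. By Pinsker's inequality and (A.7), every procedure has maximum relative risk at least $c/m$.

For the remaining terms, let $P_t$ have variance components $(a+t,2-t)$, for $0\le t\le a$. These distributions lie in $\mathcal P(a)$. The targets under $P_0$ and $P_\delta$ differ by $(1-1/p)\delta\ge\delta/2$.

Fix the seed, and let $J(t)$ be the Fisher information in the record. The Cauchy–Schwarz inequality gives
$$\operatorname{TV}^2\le\sum_\pi\Bigl(\sqrt{P_\delta(\pi)}-\sqrt{P_0(\pi)}\Bigr)^2\le\frac\delta4\int_0^\delta J(t)\,dt . \tag{A.8}$$
The total variation distance for the seed and record together is the average of these distances over the seed.

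#### A.2.2. Any number of rounds

Put $N=\lceil16K\rceil$. Stop the procedure after $N$ bits, and pad shorter records with zeros. Under each $P_t$, the original record can be recovered from the new one and the seed, except with probability at most $1/16$. The total variation distance for the original record therefore exceeds that for the new one by at most $1/8$.

For a fixed seed, at most $N$ rows write along any record. If $p>N$, define a procedure on $N$ rows as follows. Whenever the original procedure calls on the $l$th distinct row to have appeared so far, call on row $l$ and apply the same function. For each record, the two product sets have the same nontrivial factors, in different positions. By exchangeability, the law of the record is unchanged under every $P_t$. If $p<4$, add silent rows.

Theorem 4.3 now gives
$$J(t)\le CK\bigl(\sqrt{p\wedge K}+1/a\bigr),\qquad0\le t\le a .$$
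Take
$$\delta=c\min\Bigl\{a,\ \bigl[K\bigl(\sqrt{p\wedge K}+1/a\bigr)\bigr]^{-1/2}\Bigr\}.$$
For small $c$, (A.8) makes the total variation distance for the original procedure at most $1/2$. By (A.7),
$$\mathcal R_\infty(K)\ge c\min\Bigl\{1,\frac1{Ka(1+a\sqrt{p\wedge K})}\Bigr\}.$$
Together with Section A.2.1, this proves the lower bound in Theorem 4.2. ∎

#### A.2.3. One round

Fix the seed, and let $\Pi_j$ be the word written by row $j$. Under $P_t$, put
$$Z=W/\sqrt{a+t},\qquad\sigma^2=a+2,\qquad\varrho=\sqrt{a+t}/\sigma\le\sqrt{2/3}.$$
The coordinates of $(Z,X_j/\sigma)$ are independent standard normal pairs with correlation $\varrho$. Let $u_j$ be the score of $(Z,\Pi_j)$ with respect to $\varrho$.

To bound $u_j$, we use the device of Hadar et al. (2019), which shifts a correlation by adding common randomness. Write
$$(Z,X_j/\sigma)=\sqrt\varrho\,(\xi_0,\xi_0)+\sqrt{1-\varrho}\,(\xi_1,\xi_2),$$
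with independent standard normal vectors $\xi_0,\xi_1,\xi_2$. Giving $\xi_1$ and $\xi_2$ the coordinatewise correlation $\epsilon/(1-\varrho)$ changes $\varrho$ to $\varrho+\epsilon$. Hence
$$u_j=(1-\varrho)^{-1}E(\xi_1'\xi_2\mid Z,\Pi_j),\qquad E(u_j\mid Z)=0 .$$
The word $\Pi_j$ is a function of $(\xi_0,\xi_2)$. Conditioning on the larger collection $(\xi_0,\xi_1,\Pi_j)$ and applying (A.1), we get
$$Eu_j^2\le(1-\varrho)^{-2}E|E(\xi_2\mid\xi_0,\Pi_j)|^2\le C\operatorname{Ent}(\Pi_j).$$

Given $Z$, the words $\Pi_j$ are independent, and the law of $Z$ does not depend on $\varrho$. So the score of $(Z,\Pi)$ is $\sum_ju_j$, and its terms are orthogonal. Since $(d\varrho/dt)^2\le1/(8a)$,
$$J(t)\le\frac Ca\sum_j\operatorname{Ent}(\Pi_j).$$
The marginal law of each row is constant along the path, so the right side does not depend on $t$. The entropy of a word from a prefix-free code is at most $\log2$ times its expected length. The average of the right side over the seed is therefore at most $CK/a$.

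Take $\delta=c\min\{a,\sqrt{a/K}\}$. By (A.8) and (A.7), $\mathcal R_1(K)\ge c\min\{1,1/(Ka)\}$. Together with Section A.2.1, this proves the lower bound in Theorem 4.1. ∎

### A.3. Proofs of the upper bounds in Theorems 4.1 and 4.2

#### A.3.1. Risk and cost of the two methods

The array $(Y_{ji})$ satisfies (2.2) and (C.1), with zero means and the same $\alpha$, $\beta$ and $\kappa$. We again write $W_i$ and $e_{ji}$ for its components.

Put $\delta_i=U_i-W_i$ and $\tilde\delta_i=V_i-W_i$. Given $W_i$, these two errors are independent of each other and of the errors in the nonpilot rows. Each has conditional mean zero and conditional variance at most $3/q$. Different columns are independent. Since
$$\hat\alpha_1-\alpha=\frac1d\sum_{i\le d}\bigl\{W_i^2-\alpha+W_i(\delta_i+\tilde\delta_i)+\delta_i\tilde\delta_i\bigr\},$$
we have $E(\hat\alpha_1-\alpha)^2\le C(a^2+q^{-2})/d$. Also,
$$E(\hat\sigma^2-\alpha-\beta)^2\le C/m+(qd)^{-2}\le C/d .$$
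Now $v=(1-p^{-1})\alpha+p^{-1}(\alpha+\beta)$ and $q\le p$. Therefore
$$E(\hat v_1-v)^2\le C(a^2+q^{-2})/d . \tag{A.9}$$
The cost of the one-round method is at most $Cqd$.

For the second round, let a bar denote an average over the $k$ rows of Step (III). Then
$$\overline{s^2}=\frac1{m_0}\sum_{i\le m_0}\bigl(W_i^2+2W_i\bar e_i+\overline{e_i^2}\bigr),\qquad\bar\Delta=\frac1d\sum_{i\le d}\bigl\{\overline{e_i^2}-\bar e_i(\delta_i+\tilde\delta_i)+\delta_i\tilde\delta_i\bigr\}.$$
These have means $\alpha+\beta$ and $\beta$. Their variances are at most $C(a^2+k^{-1})/m$ and $C(k^{-1}+q^{-2})/d$, respectively. The estimator $\hat\alpha_2$ differs from $\overline{s^2}-\bar\Delta$ only by a rounding error, whose mean square is at most $1/(4kd)$. Therefore
$$E(\hat v_2-v)^2\le C\Bigl\{\frac{a^2}m+\frac1d\Bigl(\frac1k+\frac1{q^2}\Bigr)\Bigr\}. \tag{A.10}$$

The same bounds for a single row give $E(s_j^2-\Delta_j-\hat\alpha_1)^2\le C/d$. Each $F_j$ thus has bounded expected length, and the cost of the two-round method is at most $C(qd+k)$.

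#### A.3.2. Choice of the tuning parameters

Replacing $K$ by a constant multiple changes the asserted rates only by constant factors. When $Ka$ is bounded by a constant, both rates are of order one and are attained by $\hat v=0$ at no cost. It therefore suffices to attain the rates at cost $O(K)$ when $Ka\ge1$.

For Theorem 4.1, take
$$q=\max\{1,\lfloor1/(2a)\rfloor\},\qquad d=m_0\wedge\lceil Ka\rceil .$$
Then $2q\le p$, $1/q\le4a$ and $qd\le2K$. By (A.9), the relative risk is at most $C/d\le C\{1/m+1/(Ka)\}$.

For Theorem 4.2, put $\bar p=p\wedge K$. If $a\sqrt{\bar p}\le4$, the one-round bound suffices. Otherwise $\bar p>16$, and we take
$$q=\lfloor\sqrt{\bar p}\rfloor,\qquad k=\lfloor\bar p/2\rfloor,\qquad d=m_0\wedge\lceil K/q\rceil .$$
Then $2q+k\le p$ and $qd+k\le3K$. By (A.10), and because $a^2\bar p>16$, the relative risk is at most
$$C\Bigl\{\frac1m+\frac1{a^2\bar p\,d}\Bigr\}\le C\Bigl\{\frac1m+\frac1{Ka^2\sqrt{\bar p}}\Bigr\}.$$
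This is the asserted order. Since $\mathcal R_\infty(K)\le\mathcal R_2(K)\le\mathcal R_1(K)\le1$, both theorems follow. ∎
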